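\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\y}{{\mathbf y}}
\newcommand{\z}{{\mathbf z}}

\begin{document}

\title{A short proof of Takhanov's estimates for Mercer's series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Takhanov bounded the uniform error of the truncated Mercer series of a $2m$ times differentiable kernel in $n$ variables by a power of the sum of the omitted eigenvalues. We derive his inequality, with the same constant, from one integration by parts and the Cauchy--Schwarz inequality for finite sums. The proof uses no reproducing kernel Hilbert space, no finite differences and no termwise differentiation of a series. It also bounds the error by $\mathcal{O}\big((\max_{i>N}\lambda_i)^{\frac{2m}{2m+n}}\big)$, which implies both of his rates. We apply the last bound to powers of the integral operator and to its eigenfunctions.
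\end{abstract}

\section{Introduction}
A standard way to approximate a positive definite kernel by one of finite rank is to truncate its eigenfunction expansion. Mercer's theorem~\cite{Mercer} guarantees that the error tends to zero uniformly, but supplies no rate. For smooth kernels, rates in terms of the eigenvalues were found by Takhanov~\cite{Takhanov}. This note gives a short route to his results.

Throughout, $\Om\subseteq{\mathbb R}^n$ is a compact set with Lipschitz boundary, that is, the closure of a bounded open Lipschitz set, and $\|\cdot\|_p$ is the norm of $L_p(\Om)$. A function belongs to $C^m(\Om)$ if its derivatives of order at most $m$ exist in the interior and extend continuously to $\Om$. Let $K$ be a continuous symmetric positive semidefinite kernel on $\Om\times\Om$, and let ${\rm O}_K$ be its integral operator on $L_2(\Om)$. We list the positive eigenvalues of ${\rm O}_K$ as $\lambda_1,\lambda_2,\ldots$, with multiplicity and in any order, and write $\phi_1,\phi_2,\ldots$ for corresponding orthonormal eigenfunctions. A finite list is padded with $\lambda_i=0$, $\phi_i=0$. Mercer's theorem says that
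$$
C_K^N=\sup_{\x,\y\in\Om}\Big|K(\x,\y)-\sum_{i=1}^N\lambda_i\phi_i(\x)\phi_i(\y)\Big|\to0\qquad(N\to\infty).
$$

Fix an integer $m\ge1$ and $p\in[1,\infty]$ with $p>\frac nm$. Put
$$
D_\alpha(\x)=\partial^\alpha_\x\partial^\alpha_\y K(\x,\y)|_{\y=\x},\qquad
\|D^mu\|_p=\max_{|\alpha|=m}\|\partial^\alpha u\|_p .
$$
For $q\in\{1,2\}$, let $\theta_q=(1+\frac{qm}{n}-\frac qp)^{-1}$, and let $G_q$ be the least constant in the Gagliardo--Nirenberg inequality
\begin{equation}\label{GN}
\|u\|_\infty\le G_q\big(\|u\|_q^{1-\theta_q}\|D^mu\|_p^{\theta_q}+\|u\|_q\big),\qquad u\in C^m(\Om).
\end{equation}
The main theorem of~\cite{Takhanov} is the following.

\begin{theorem}[Takhanov]\label{main}
If $K\in C^{2m}(\Om\times\Om)$, then
$$
C_K^N\le G_1\max_{|\alpha|=m}\Big(\sum_{\beta\le\alpha}\binom\alpha\beta\big\|\sqrt{D_\beta D_{\alpha-\beta}}\big\|_p\Big)^{\theta_1}\Big(\sum_{i>N}\lambda_i\Big)^{1-\theta_1}+G_1\sum_{i>N}\lambda_i .
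$$
\end{theorem}

The constant $C^m_{\Om,p}$ of~\cite{Takhanov} is the best one in~\eqref{GN}, for $q=1$, over a class of functions containing $C^m(\Om)$. Hence $G_1\le C^m_{\Om,p}$, and nothing is lost in our formulation. The choice $p=\infty$ gives $C_K^N=\mathcal{O}\big((\sum_{i>N}\lambda_i)^{\frac m{m+n}}\big)$.

\begin{theorem}\label{second}
If $K\in C^{2m}(\Om\times\Om)$ and $\Lambda_N=\max_{i>N}\lambda_i$, then
$$
C_K^N\le 2G_2^2\max_{|\alpha|=m}\big\|\sqrt{D_\alpha}\big\|_p^{2\theta_2}\,\Lambda_N^{1-\theta_2}+2G_2^2\,\Lambda_N .
$$
\end{theorem}

Since $\Lambda_N^2\le\sum_{i>N}\lambda_i^2$, we get $C_K^N=\mathcal{O}\big((\sum_{i>N}\lambda_i^2)^{(1-\theta_2)/2}\big)$ for every admissible $p$. This is the rate asserted in the second theorem of~\cite{Takhanov}. The constant in the arXiv version of that theorem is infinite (Remark~\ref{infinite}), so Theorem~\ref{second} also serves as a correction. For $p=\infty$ it reads $C_K^N=\mathcal{O}\big(\Lambda_N^{\frac{2m}{2m+n}}\big)$.

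We keep Takhanov's idea of applying~\eqref{GN} on the diagonal. What we replace is the control of derivatives, which occupies nearly all of his proof. He establishes a two-variable expansion for finite differences of higher order and uses it to place $\partial^\alpha_\x K(\x,\cdot)$ in the reproducing kernel Hilbert space (RKHS). He then computes its norm spectrally and differentiates Mercer's series with the help of Dini's theorem. Part of this can be delegated to Zhou's theorem on derivatives in an RKHS~\cite{Zhou} (see also~\cite[Section~4.3]{SC}), but the work then lies in the proof of that theorem. We observe that a one-sided inequality for \emph{finite} sums is enough, and that a single test function proves it for all orders and dimensions at once.

The inequality itself, Lemma~\ref{bessel} below, is known. It follows from~\cite{Zhou,Takhanov} and, on an interval, from the results of Kadota~\cite{Kadota} or Buescu and Paix\~ao~\cite{BP}. Our argument for it adds an integration by parts to the classical proof that the kernel of a positive operator is nonnegative on the diagonal. As far as we recall, Kadota uses a similar sign argument inside an induction on the order of the derivative. Interpolating the supremum norm between $L_2$ and a smoothness norm, as in Theorem~\ref{second}, is also a familiar device in kernel theory~\cite{ST,SHS}. Recently, Rademacher~\cite{Rademacher} obtained uniform rates for a different expansion, built from eigenfunctions of an operator on a Sobolev space.

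\section{Proof of the main theorem}
Both theorems will be deduced from the definition of $G_q$. That this constant is finite is a classical fact, quoted in~\cite{Takhanov}.

\begin{proposition}[\cite{Nirenberg}]\label{finite}
$G_1<\infty$ and $G_2<\infty$.
\end{proposition}

To keep the note self-contained, we recall its proof after those of the theorems.

From now on $K\in C^{2m}(\Om\times\Om)$. Differentiating $\lambda_i\phi_i={\rm O}_K[\phi_i]$ under the integral sign shows that $\phi_i\in C^m(\Om)$.

\begin{lemma}\label{bessel}
For all $M\ge1$, $|\alpha|\le m$ and $\x\in\Om$,
$$
\sum_{i=1}^M\lambda_i\big(\partial^\alpha\phi_i(\x)\big)^2\le D_\alpha(\x).
$$
\end{lemma}
\begin{proof}
Let $K_M(\x,\y)=K(\x,\y)-\sum_{i\le M}\lambda_i\phi_i(\x)\phi_i(\y)$ and $F=\partial^\alpha_\x\partial^\alpha_\y K_M$. The claim is that $F(\x,\x)\ge0$. Suppose it fails. As $F$ is continuous and the interior of $\Om$ is dense in $\Om$, we have $F<0$ on $B\times B$ for some open ball $B\subseteq\Om$. Take a nonzero $g\in C_c^\infty(B)$ with $g\ge0$. Integration by parts, followed by Mercer's expansion of $K_M$, gives
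\begin{align*}
0>\iint F(\x,\y)g(\x)g(\y)\,d\x\,d\y
&=\iint K_M(\x,\y)\,\partial^\alpha g(\x)\,\partial^\alpha g(\y)\,d\x\,d\y\\
&=\sum_{i>M}\lambda_i\Big(\int\phi_i\,\partial^\alpha g\Big)^2\ge0,
\end{align*}
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $M>N$ let $u_M=\sum_{i=N+1}^M\lambda_i\phi_i^2\in C^m(\Om)$. By Cauchy--Schwarz, $|\sum_{i=N+1}^M\lambda_i\phi_i(\x)\phi_i(\y)|\le\|u_M\|_\infty$. Letting $M\to\infty$, we obtain
\begin{equation}\label{diag}
C_K^N\le\sup_{M>N}\|u_M\|_\infty .
\end{equation}
We have $\|u_M\|_1\le\sum_{i>N}\lambda_i$. For $|\alpha|=m$, the Leibniz rule, Cauchy--Schwarz and Lemma~\ref{bessel} yield
$$
|\partial^\alpha u_M|
=\Big|\sum_{\beta\le\alpha}\binom\alpha\beta\sum_{i=N+1}^M\lambda_i\,\partial^\beta\phi_i\,\partial^{\alpha-\beta}\phi_i\Big|
\le\sum_{\beta\le\alpha}\binom\alpha\beta\sqrt{D_\beta D_{\alpha-\beta}} .
$$
Take $L_p$ norms and insert these two estimates into~\eqref{GN} with $q=1$. This bounds every $\|u_M\|_\infty$ by the right-hand side of the theorem, and~\eqref{diag} completes the proof.
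\end{proof}

\begin{proof}[Proof of Theorem~\ref{second}]
Let $u=\sum_{i=N+1}^Mc_i\sqrt{\lambda_i}\,\phi_i$, where $\sum_i c_i^2=1$. Orthonormality gives $\|u\|_2^2\le\Lambda_N$. Cauchy--Schwarz and Lemma~\ref{bessel} give $|\partial^\alpha u|\le\sqrt{D_\alpha}$ for $|\alpha|=m$. By~\eqref{GN} with $q=2$, at every $\x\in\Om$,
$$
u(\x)^2\le2G_2^2\Big(\Lambda_N^{1-\theta_2}\max_{|\alpha|=m}\big\|\sqrt{D_\alpha}\big\|_p^{2\theta_2}+\Lambda_N\Big).
$$
The maximum of the left-hand side over unit vectors $(c_i)$ is $u_M(\x)$. Now use~\eqref{diag}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{finite}]
We use Sobolev's averaging of Taylor's formula (cf.~\cite[Chapter~4]{BS}). Because the boundary is Lipschitz, there is a bounded open circular cone with vertex ${\mathbf 0}$ such that, for each interior point $\x$, some orthogonal image $V$ of this cone satisfies $\x+V\subseteq\Om$. Fix a smooth function of integral $1$ with compact support in the cone, and let $\rho$ be its copy on $V$. Each derivative of $\rho$ is bounded independently of $\x$.

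Let $u\in C^m(\Om)$ be nonzero, $a=\|u\|_q$ and $b=\|D^mu\|_p$. For $0<h\le1$ put $v(\z)=u(\x+h\z)$. Expanding $v({\mathbf 0})$ about $\z\in V$, we have
$$
u(\x)=\sum_{|\alpha|<m}\frac{(-\z)^\alpha}{\alpha!}\partial^\alpha v(\z)
+m\sum_{|\alpha|=m}\frac{(-\z)^\alpha}{\alpha!}\int_0^1t^{m-1}(\partial^\alpha v)(t\z)\,dt .
$$
Integrate against $\rho(\z)\,d\z$. After integration by parts, the first sum becomes $\int_V v\sum_{|\alpha|<m}\partial^\alpha(\z^\alpha\rho)/\alpha!$. A change of variables gives
$$
\|v\|_{L_q(V)}\le h^{-n/q}a,\qquad
\|(\partial^\alpha v)(t\,\cdot)\|_{L_p(V)}\le h^m(th)^{-n/p}b\quad(|\alpha|=m).
$$
Since $\int_0^1t^{m-1-n/p}dt<\infty$, H\"older's inequality leads to
$$
\|u\|_\infty\le c\big(h^{-n/q}a+h^{m-n/p}b\big),
$$
with $c$ independent of $u$ and $h$. If $b\le a$, take $h=1$. Otherwise take $h=(a/b)^{1/(m-n/p+n/q)}$, which makes both terms equal to $a^{1-\theta_q}b^{\theta_q}$. Thus $G_q\le2c$.
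\end{proof}

\begin{remark}\label{infinite}
Write $\theta=\theta_2$ and $T_N=(\sum_{i>N}\lambda_i^2)^{1/2}$. The second theorem in the arXiv version of~\cite{Takhanov} states that
\begin{equation}\label{printed}
C_K^N\le D^m_{\Om,p}\Big(T_N^{1-\theta}\max_{|\alpha|+|\beta|=m}\big\|\sqrt{D_\alpha}\big\|_p^\theta\big\|\sqrt{D_\beta}\big\|_p^\theta+T_N\Big).
\end{equation}
Here $D^m_{\Om,p}$ is the best constant in~\eqref{GN}, for $q=2$, on the $2n$-dimensional set $\Om\times\Om$, while $\theta$ is still the exponent for dimension $n$. Let $\psi_\varepsilon$ be a fixed smooth bump of height $1$, rescaled to a ball of radius $\varepsilon$ inside $\Om$, and let $U(\x,\y)=\psi_\varepsilon(\x)\psi_\varepsilon(\y)$. With norms taken on $\Om\times\Om$, we have $\|U\|_\infty=1$, whereas
$$
\|U\|_2^{1-\theta}\|D^mU\|_p^\theta+\|U\|_2
=\mathcal{O}\big(\varepsilon^{n(1-\theta)+(2n/p-m)\theta}+\varepsilon^n\big)
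=\mathcal{O}\big(\varepsilon^{m\theta}+\varepsilon^n\big)\to0
$$
as $\varepsilon\to0$. So $D^m_{\Om,p}=\infty$, and~\eqref{printed} holds trivially. For $K=U$ and $N=0$, the bracket in~\eqref{printed} is the quantity just estimated, and $C_K^0=1$. Hence no finite constant independent of $K$ can be substituted. This is why Theorem~\ref{second} keeps the rate of~\eqref{printed} but has a different factor in front of it.
\end{remark}

\section{Applications}
Arrange the eigenvalues in nonincreasing order and put $\theta=\frac n{2m+n}$. For $K\in C^{2m}(\Om\times\Om)$, Theorem~\ref{second} with $p=\infty$ provides a constant $c$ such that
\begin{equation}\label{tail}
\sum_{i:\,\lambda_i\le t}\lambda_i\phi_i(\x)^2\le c\,t^{1-\theta},\qquad \x\in\Om,\quad 0<t\le\lambda_1 .
\end{equation}

{\bf Continuity of the kernel of ${\rm O}_K^\gamma$.} If $\gamma>\theta$, then $\sum_i\lambda_i^\gamma\phi_i(\x)\phi_i(\y)$ converges uniformly, so that ${\rm O}_K^\gamma$ has a continuous kernel. By Cauchy--Schwarz it suffices to check this for $\x=\y$. When $t/2<\lambda_i\le t$ we have $\lambda_i^\gamma\le2t^{\gamma-1}\lambda_i$, so by~\eqref{tail} these terms contribute at most $2c\,t^{\gamma-\theta}$. These bounds are summable over $t=2^{-k}\lambda_1$, $k\ge0$. In particular, for an infinitely differentiable kernel every $\gamma>0$ is allowed, without the decay conditions on the eigenvalues assumed in~\cite[Section~3]{Takhanov}.

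{\bf Growth of eigenfunctions.} Taking $t=\lambda_i$ in~\eqref{tail} and keeping one term gives $\|\phi_i\|_\infty\le\sqrt c\,\lambda_i^{-\frac n{4m+2n}}$. For infinitely differentiable kernels we recover the known estimate $\|\phi_i\|_\infty=\mathcal{O}(\lambda_i^{-\varepsilon})$ for every $\varepsilon>0$ (cf.~\cite{ST}).

\begin{thebibliography}{99}
\bibitem{BS} S.~C. Brenner and L.~R. Scott. \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed. Springer, 2008.
\bibitem{BP} J. Buescu and A.~C. Paix\~ao. Inequalities for differentiable reproducing kernels and an application to positive integral operators. \emph{J. Inequal. Appl.} (2006), Article 53743.
\bibitem{Kadota} T.~T. Kadota. Term-by-term differentiability of Mercer's expansion. \emph{Proc. Amer. Math. Soc.} 18 (1967), 69--72.
\bibitem{Mercer} J. Mercer. Functions of positive and negative type, and their connection with the theory of integral equations. \emph{Philos. Trans. Roy. Soc. London Ser. A} 209 (1909), 415--446.
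\bibitem{Nirenberg} L. Nirenberg. On elliptic partial differential equations. \emph{Ann. Scuola Norm. Sup. Pisa} (3) 13 (1959), 115--162.
\bibitem{Rademacher} D.~C. Rademacher. Sobolev-Mercer expansions and applications to stochastic processes. arXiv:2606.30786, 2026.
\bibitem{ST} C. Schwab and R.~A. Todor. Karhunen--Lo\`eve approximation of random fields by generalized fast multipole methods. \emph{J. Comput. Phys.} 217 (2006), 100--122.
\bibitem{SC} I. Steinwart and A. Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel. Optimal rates for regularized least squares regression. In \emph{Proceedings of COLT}, 2009.
\bibitem{Takhanov} R. Takhanov. On the speed of uniform convergence in Mercer's theorem. arXiv:2205.00487, 2022.
\bibitem{Zhou} D.-X. Zhou. Derivative reproducing properties for kernel methods in learning theory. \emph{J. Comput. Appl. Math.} 220 (2008), 456--463.
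\end{thebibliography}

\end{document}
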